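# Fast Recovery of Short Pulses in Narrow Bands from Far Fewer Samples than Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signals of duration $\beta$ and bandwidth $\Omega$ that consist of $N$ pulses of width $W$, and whose spectrum lies mostly in $S$ bands of width $\Omega_W$. All shapes and positions are unknown. The Gabor system of Matusiak and Eldar takes at least $8NS$ samples of such a signal. We show that for random samplers the count is governed by the area $A=NW\cdot S\Omega_W$, which can stay bounded while $N$ and $S$ grow.

For $A\ge1$ and fixed accuracy, $O(A\log^2(2\beta\Omega))$ random modulators and integrators suffice, with decoding time nearly linear in $\beta\Omega$. For each signal, the expected error is at most the chosen accuracy plus an absolute constant times the leakage out of the pulses and bands. A variant decodes in time $A\,\mathrm{polylog}(2\beta\Omega)$ and succeeds with probability $2/3$. Both costs can therefore be polylogarithmic in the number of pulses.

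For $A$ above a constant, we prove that the sample count is optimal up to one logarithmic factor. We also prove that any fixed linear sampler that tolerates a constant leakage needs order $NW\Omega$ samples.

## I. Introduction

A signal of duration $\beta$ and essential bandwidth $\Omega$ is described by about $\beta\Omega$ Nyquist samples. If it is concentrated on a known time set $T$ and a known frequency set $F$, its degrees of freedom number at most a multiple of $|T||F|$, the trace of the localization operator [2], [3]. We ask how close an efficient system can come to this number when neither set is known.

Matusiak and Eldar [1, Sec. V] treated the case of $N$ pulses of width $W$ and $S$ bands of width $\Omega_W$. Their system mixes Gabor coefficients and takes at least

$$2\lceil 2\mu^{-1}\rceil N\cdot 2\lceil(\Omega_W+B)W\rceil S\;\ge\;8NS \tag{1}$$

samples. Here $\mu\in(0,1)$ is a frame parameter and $B$ is the bandwidth of the window. Stable recovery by compressed sensing adds a logarithm in each domain.

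When $W\Omega_W$ is large, (1) is proportional to the area $A=NW\cdot S\Omega_W$. When the bands are much narrower than $1/W$, the window cannot resolve them, and (1) far exceeds $A$. This happens for a coherent radar pulse train: its area is bounded, while (1) is of the order of the Nyquist count.

The usual alternatives do not close this gap. Compressed sensing in one domain pays for every occupied coordinate of that domain. Adding the $\ell_1$ norms of the two domains can save a logarithmic factor [4], but with generic measurements such combinations are subject to the lower bounds of [5]. To our knowledge, no earlier polynomial-time method for this model uses substantially fewer samples than the smaller of the two sparsities.

We construct a random sampler that, at fixed accuracy and for $A\ge1$, takes $A$ times two logarithms samples and has a fast decoder. The sets $T$ and $F$ may be arbitrary measurable subsets of the observation interval and the frequency range. Unlike the guarantee in [1], ours holds for each signal over the draw of the sampler. We show that this change is unavoidable when leakage is measured in energy, and that at most one logarithm can still be saved.

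The decoder starts from a few randomly chosen spectral lines, which it inflates to stand in for all the others. The resulting error can be much larger than the signal. However, it is spread evenly over time, so little of it falls on any set as small as $T$. Keeping the largest values in time then removes most of it.

Section II states the model and the results. Section III proves the approximation property just described, and Section IV turns it into a sampler for vectors. Section V passes to analog signals. Section VI contains the lower bounds, and Section VII discusses earlier work.

## II. Problem Formulation and Main Results

### A. Notation

Signals are complex valued, and $\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$. Unmarked norms are $L_2$ or $\ell_2$ norms.

For $x\in\mathbb C^n$, the vector $H_kx$ keeps $k$ entries of largest modulus and sets the others to zero. We write

$$\|x\|_{(k)}=\|H_kx\|,\qquad \sigma_k(x)=\|x-H_kx\|.$$

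The first quantity is a norm. It equals the maximum of $\operatorname{Re}\langle x,w\rangle$ over $k$-sparse unit vectors $w$.

Soft thresholding acts entrywise by $\operatorname{soft}_\lambda(b)=\operatorname{sgn}(b)(|b|-\lambda)_+$, where $\operatorname{sgn}b=b/|b|$ and $\operatorname{sgn}0=0$. It is 1-Lipschitz. For a random vector, $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

Running times count operations on real numbers, with unit-cost access to the random choices that define the sampler.

### B. Problem Formulation

Fix $0<\tau\le\beta$ and $0<\phi\le\Omega$, and put $A=\tau\phi$. The *leakage* of $f\in L_2(\mathbb R)$ is $\eta(f)=\eta_1(f)+\eta_2(f)$, where

$$\eta_1(f)=\inf_{\substack{T\subset[-\beta/2,\beta/2]\\|T|\le\tau}}\|f\|_{L_2(T^c)},\qquad \eta_2(f)=\inf_{\substack{F\subset[-\Omega/2,\Omega/2]\\|F|\le\phi}}\|\hat f\|_{L_2(F^c)}. \tag{2}$$

The multipulse, essentially multiband signals of [1] correspond to $\tau=NW$ and $\phi=S\Omega_W$. In the notation of that paper, they satisfy $\eta(f)\le(\epsilon_W+\epsilon_\Omega)\|f\|$.

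A *sampler* consists of waveforms $q_1,\dots,q_m\in L_2(\mathbb R)$ and returns the numbers $\int fq_j$. A random sampler is drawn independently of $f$, and the decoder knows the draw.

We allow each sample to be perturbed by at most a known amount $\nu$. The perturbation may depend on the signal, on the waveform of that sample and the preceding ones, and on independent randomness. This covers quantization and independent bounded noise.

### C. Main Results

**Theorem II.1.** *Let $A\ge1$, $0<\epsilon\le1/2$ and $R=\min(\beta/\tau,\Omega/\phi)$. There is a random sampler with*

$$m=O\Big(A\,\log\frac R\epsilon\,\log\frac{\beta\Omega}\epsilon\,\log\frac1\epsilon\Big)$$

*waveforms supported on $[-\beta/2,\beta/2]$, and a decoder, such that every $f\in L_2(\mathbb R)$ satisfies*

$$\mathbb E\|f-\tilde f\|\le121\,\eta(f)+\epsilon\|f\|+2\nu .$$

*Each unperturbed sample has mean square at most $\|f\|^2$. The decoder takes $O(\epsilon^{-2}\beta\Omega\log^2(\beta\Omega/\epsilon))$ operations.*

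At the cost of a worse dependence on $\epsilon$, the decoder need not even list the pulses.

**Theorem II.2.** *Let $A\ge1$, $0<\epsilon\le1/2$ and $\nu=0$. There is a random sampler with $O(\epsilon^{-7}A\log^2(\beta\Omega/\epsilon))$ waveforms, and a decoder, such that for every $f$, with probability at least $2/3$,*

$$\|f-\tilde f\|\le11\,\eta(f)+\epsilon\|f\|.$$

*The decoder describes $\tilde f$ as a soft-thresholded sparse trigonometric sum on a uniform grid. Computing this description, or any value of $\tilde f$ from it, takes $\epsilon^{-7}A\,\mathrm{polylog}(\beta\Omega/\epsilon)$ operations.*

The next two results limit further improvement. They allow exact samples and unlimited computation.

**Theorem II.3.** *For every $C_0\ge1$ there are $c,A_0>0$ with the following property. Suppose $A\ge A_0$ and a random sampler satisfies*

$$\mathbb E\|f-\tilde f\|\le C_0\,\eta(f)+\tfrac18\|f\|\qquad\text{for all }f\in L_2(\mathbb R).$$

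*Then $m\ge cA\log(e\beta\Omega/A)$.*

*If $\tau=NW$, $\phi=S\Omega_W$ and $A\le\min(N,S)$, the same holds when (2) is restricted to unions of $N$ intervals of length at most $W$ and $S$ intervals of length at most $\Omega_W$.*

Since $R\le\beta\Omega/A$, at fixed accuracy Theorems II.1 and II.3 differ by a factor $O(\log(2\beta\Omega))$.

**Theorem II.4.** *Let $0<\epsilon\le1$ and $A\ge9\epsilon^{-2}$. For any fixed sampler with $m\le\epsilon^2\tau\Omega/36$, there is an $f\ne0$ whose samples all vanish and which satisfies $\eta_1(f)=0$ and $\eta_2(f)\le\epsilon\|f\|$. The sets $T$ and $F$ can be taken to be single intervals.*

### D. Method Comparison

Bounded area is compatible with many separate pulses and bands. Fix a small $\epsilon$ and let $N\ge6/\epsilon$. Let $h$ be a half sine of width $W$, put $P=NW$, and consider

$$f(t)=\sum_{j=1}^N\sin\Big(\frac{\pi j}{N+1}\Big)\,h(t-t_0-jP).$$

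For suitable $t_0$, this train fits in the observation interval with $\beta=N^2W$. It satisfies

$$\|f'\|=\frac\pi W\|f\|,\qquad \|f-f(\cdot-P)\|\le\frac\pi N\|f\|.$$

Put $\Omega=2/(\epsilon W)$ and $\Omega_W=2/(\epsilon NP)$. By the first relation, the spectrum outside $[-\Omega/2,\Omega/2]$ has norm at most $\epsilon\|f\|/2$. By the second, the spectrum farther than $\Omega_W/2$ from $P^{-1}\mathbb Z$ has norm at most $\pi\epsilon\|f\|/4$.

Thus $S=\lceil5N/\epsilon\rceil$ bands give $\eta(f)\le\epsilon\|f\|$, with $10\epsilon^{-2}\le A\le12\epsilon^{-2}$. Table I compares the sample counts for the whole class of signals with these parameters. None of the methods assumes periodicity or a common pulse shape.

**Table I. Sample counts at fixed accuracy.**

| Sampler | Number of samples | For the parameters above |
|---|---|---|
| Nyquist | about $\beta\Omega$ | order $N^2$ |
| Gabor system [1] | at least $8NS$ | at least order $N^2$ |
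| Any fixed sampler | more than $\epsilon^2NW\Omega/36$ | at least order $N$ |
| Theorems II.1 and II.2 | $O(A\log^2(2\beta\Omega))$ | $O(\log^2N)$ |

## III. Approximation by a Randomly Rounded Spectrum

In this section and the next, $U$ is an $n\times n$ unitary matrix, $n\ge2$, whose entries have modulus at most $\kappa$. For the discrete Fourier transform, $\kappa=n^{-1/2}$. Fix $1\le k\le n$ and put

$$\ell=\log(en/k),\qquad \rho=k\kappa^2\ell.$$

### A. Spreading of Independent Errors

Independent errors in frequency put little energy on any $k$ time coordinates. We also need a version in which only upper bounds on the errors are independent.

**Lemma III.1.** *Let $Z\in\mathbb C^n$ and $D\in[0,\infty)^n$ each have independent, square-integrable coordinates. Then*

$$\mathbb E\|U^*(Z-\mathbb EZ)\|_{(k)}\le4\sqrt{\rho\operatorname{Var}Z}, \tag{3}$$

$$\mathbb E\max_{d:\ |d_l|\le D_l\ \forall l}\|U^*d\|_{(k)}\le2\|\mathbb ED\|+8\sqrt{\rho\operatorname{Var}D}. \tag{4}$$

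The proof is in Appendix A.

### B. Rounding from Coarse Estimates

Let $0<\delta\le1/2$ and $p=\rho/\delta^2$. Draw $u_1,\dots,u_n$ independently and uniformly from $[p,p+1]$. Given $\lambda>0$, put $\theta=\lambda/p$ and define

$$Q_l(t)=\theta\max\{0,\lceil t/\theta-u_l\rceil\},\qquad t\ge0.$$

This function is nondecreasing and vanishes exactly when $t\le\theta u_l$. The variable $Q_l(t)/\theta$ is the unbiased random rounding of $(t/\theta-p)_+$ to a neighboring integer. Hence

$$\mathbb EQ_l(t)=(t-\lambda)_+,\qquad \operatorname{Var}Q_l(t)\le\theta(t-\lambda)_+\le\frac{t^2}{4p}, \tag{5}$$

where the last step uses $t-\lambda\le t^2/(4\lambda)$.

The next proposition shows that the $l$th spectral coefficient is needed only to a precision proportional to $u_l$. When $p$ is small, few coefficients need fine precision.

**Proposition III.2.** *Fix $b\in\mathbb C^n$ and $\lambda>0$. There is a function $Y$ of $u$, with $\mathbb EY\le22\delta\|b\|$, for which the following holds. If*

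$$|\tilde b_l-b_l|\le\tfrac12\delta\theta u_l\qquad\text{for all }l, \tag{6}$$

*then the vector $z$ with entries $z_l=\operatorname{sgn}(\tilde b_l)\,Q_l(|\tilde b_l|)$ satisfies*

$$\|U^*(z-\operatorname{soft}_\lambda b)\|_{(k)}\le Y.$$

*The vector $\tilde b$ may depend on $u$ in any way.*

*Proof.* Put $Z_l=\operatorname{sgn}(b_l)Q_l(|b_l|)$. By (5), $\mathbb EZ=\operatorname{soft}_\lambda b$ and $\operatorname{Var}Z\le\|b\|^2/(4p)$. So (3) gives

$$\mathbb E\|U^*(Z-\operatorname{soft}_\lambda b)\|_{(k)}\le2\delta\|b\|. \tag{7}$$

We claim that

$$|z_l-Z_l|\le D_l:=Q_l\big((1+\delta)|b_l|\big)-Q_l\big((1-\delta)|b_l|\big)+2\delta Q_l(|b_l|).$$

If both $|b_l|$ and $|\tilde b_l|$ are at most $\theta u_l$, then $z_l=Z_l=0$. Otherwise (6) gives $|b_l|\ge\theta u_l/2$, and therefore $|\tilde b_l-b_l|\le\delta|b_l|$. This implies $|\operatorname{sgn}\tilde b_l-\operatorname{sgn}b_l|\le2\delta$. The claim now follows because $Q_l$ is nondecreasing.

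The $D_l$ are independent. By (5), $\mathbb ED_l\le4\delta|b_l|$, and the standard deviation of $D_l$ is at most $(1+\delta)|b_l|/\sqrt p$. Thus (4) gives

$$\mathbb E\max_{|d_l|\le D_l}\|U^*d\|_{(k)}\le8\delta\|b\|+12\delta\|b\|. \tag{8}$$

Take $Y$ to be the sum of the random variables in (7) and (8). ∎

## IV. Sampling of Doubly Sparse Vectors

Write $\sigma(x)=\sigma_k(x)+\sigma_s(Ux)$.

**Theorem IV.1.** *Let $1\le k,s\le n$, $\alpha=ks\kappa^2\ge1$ and $0<\epsilon\le1/2$. There is a random matrix with*

$$O\Big(\alpha\,\log\frac{en}{\max(k,s)}\,\log n\,\log\frac1\epsilon\Big)$$

*rows, and a decoder, such that every $x\in\mathbb C^n$ satisfies*

$$\mathbb E\|x-\tilde x\|\le24\,\sigma(x)+\epsilon\|x\|+2\nu.$$

*Each unperturbed sample has mean square $\|x\|^2$. The decoder runs $\lceil\log_2(1/\epsilon)\rceil$ rounds. Each round uses $O(1)$ products with $U$ or $U^*$, and $O((n+\alpha\log(en/\max(k,s)))\log n)$ further operations.*

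The construction below gives these bounds with $k$ in place of $\max(k,s)$. When $s>k$, apply it to $(Ux,U^*,s,k)$ instead of $(x,U,k,s)$.

### A. Sampling System

Each round has its own independent block of rows. With $\delta$ to be chosen and $p=\rho/\delta^2$, put

$$M=\lceil36ps\,\delta^{-5}\rceil=\lceil36\,\delta^{-7}\alpha\ell\rceil,\qquad J=\lceil8\log(n/\delta)\rceil,\qquad \gamma=\big(Mp(p+1)\big)^{-1/2}.$$

The block begins with $\lceil2/\delta\rceil$ rows of independent standard complex Gaussians. These estimate the norm of the residual.

For the remaining rows, draw $u$ as in Section III. For each $j\le J$ and each $l$, draw a uniform sign $\zeta_{jl}$ and a uniform channel $h_j(l)\in\{1,\dots,M\}$, all independently. The samples are

$$y_{j,i}=\frac1\gamma\sum_{l:\ h_j(l)=i}\zeta_{jl}\,\frac{(Ux)_l}{u_l},\qquad j\le J,\quad i\le M. \tag{9}$$

Since $\mathbb Eu_l^{-2}=1/(p(p+1))$, each sample has mean square $\|x\|^2$. The system (9) is a CountSketch [8] of a randomly rescaled spectrum, as in precision sampling [7].

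### B. Signal Recovery

A round starts from an estimate $x^{\rm old}$ for which $Ux^{\rm old}$ is $s$-sparse. Initially $x^{\rm old}=0$. By subtracting the samples of $x^{\rm old}$, the decoder obtains those of $e=x-x^{\rm old}$ to within $\nu$. Call these residual samples $y'$. The round has five steps.

1. Let $r$ be twice the root mean square of the residual Gaussian samples, plus $3\nu$. Put $\lambda=\delta r/\sqrt s$ and $\theta=\lambda/p$.
2. Let $\tilde\xi_l$ be the median over $j$ of $\gamma\zeta_{jl}\,y'_{j,h_j(l)}$, taken separately for real and imaginary parts. Put $\tilde b_l=u_l\tilde\xi_l$.
3. Form $z$ as in Proposition III.2, with $z=0$ if $r=0$. Put $v=H_k(x^{\rm old}+U^*z)$.
4. Let $v'$ be the projection of $v$ onto the closed ball of radius $r$ about $x^{\rm old}$.
5. Return $x^{\rm new}=U^*H_s(Uv')$.

Step 4 limits the damage when a round fails. Step 5 makes the next residual nearly sparse in frequency. The residual need not be sparse in time.

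### C. Error Analysis with Noisy Measurements

We use the thresholding inequality

$$\|H_kw-x\|\le3\|w-x\|_{(k)}+3\sigma_k(x). \tag{10}$$

To verify it, let $w_0$ be the restriction of $w$ to the union of the supports of $H_kw$ and $H_kx$. The vector $H_kw$ is a best $k$-term approximation of $w_0$. Therefore

$$\|H_kw-H_kx\|\le2\|w_0-H_kx\|\le2\sqrt2\,\|w-x\|_{(k)}+2\sigma_k(x),$$

and (10) follows.

*Proof of Theorem IV.1.* Condition on all earlier rounds, so that $e$ and $b=Ue$ are fixed.

*The norm estimate.* By Chebyshev's inequality, the unperturbed Gaussian samples of $e$ have root mean square at least $\|e\|/2$, except with probability $\delta$. The expectation of that root mean square is at most $\|e\|$. Hence

$$\Pr\{r<\|e\|+\nu\}\le\delta,\qquad \mathbb Er\le2\|e\|+5\nu. \tag{11}$$

By the noise model, $r$ is independent of $(u,\zeta,h)$.

*The spectral estimates.* Put $\xi_l=b_l/u_l$. Then $\mathbb E\|\xi\|^2/M=\gamma^2\|e\|^2$. So with probability at least $1-\delta$,

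$$\|\xi\|/\sqrt M\le\gamma\|e\|/\sqrt\delta. \tag{12}$$

Given $u$, each of the $J$ unperturbed estimates of $\xi_l$ has mean square error at most $\|\xi\|^2/M$. Its error therefore exceeds $2\|\xi\|/\sqrt M$ with probability at most $1/4$. By Hoeffding's inequality, more than half of the estimates meet this bound, simultaneously for every $l$, except with probability $ne^{-J/8}\le\delta$.

Let $\mathcal G$ be the event that this holds together with (12). Then $\Pr(\mathcal G)\ge1-2\delta$. On $\mathcal G$, if $r\ge\|e\|+\nu$, then

$$|\tilde\xi_l-\xi_l|\le\sqrt2\Big(\frac{2\gamma\|e\|}{\sqrt\delta}+\gamma\nu\Big)\le\frac{3\gamma r}{\sqrt\delta}\le\frac{\delta\theta}2. \tag{13}$$

The last step uses $\gamma^2\le1/(Mp)\le\delta^5/(36p^2s)$. Multiplying (13) by $u_l$ gives (6).

*Contraction.* The entries of $b-\operatorname{soft}_\lambda b$ have modulus $\min(|b_l|,\lambda)$. Off the supports of $Ux^{\rm old}$ and $H_sUx$, the vector $b$ has norm at most $\sigma_s(Ux)$. Thus

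$$\|b-\operatorname{soft}_\lambda b\|\le\lambda\sqrt{2s}+\sigma_s(Ux)\le2\delta r+\sigma_s(Ux). \tag{14}$$

Fix a value $r\ge\|e\|+\nu$. The ball in Step 4 then contains $x$, so $\|v'-x\|\le\min(2r,\|v-x\|)$. If $r>0$, then on $\mathcal G$ Proposition III.2, (10) and (14) give

$$\|v-x\|\le3Y+6\delta r+3\sigma(x).$$

Using the bound $2r$ off $\mathcal G$, we obtain

$$\mathbb E\big[\|v'-x\|\,\big|\,r\big]\le(66+6+4)\delta r+3\sigma(x).$$

This also holds when $r=0$.

If instead $r<\|e\|+\nu$, then $\|v'-x\|\le2\|e\|+\nu$. Combining the two cases with (11) yields

$$\mathbb E\|v'-x\|\le154\delta\|e\|+381\delta\nu+3\sigma(x).$$

Apply (10) to Step 5 and choose $\delta=1/1200$. This gives

$$\mathbb E\|x^{\rm new}-x\|\le\tfrac12\|x^{\rm old}-x\|+\nu+12\sigma(x).$$

Iteration proves the error bound. Each round has $JM+O(1)=O(\alpha\ell\log n)$ rows. Apart from the products with $U$ and $U^*$, its work is $O((n+M)J)$, using linear-time selection for the medians and thresholds. ∎

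## V. Multipulse Essentially Multiband Signals

### A. Equivalent Discrete Representation

Refining the time and frequency grids increases $k$, $s$ and $n$, but leaves $ks/n$ essentially unchanged. This allows arbitrary, off-grid sets.

Let $A\ge1$ and $0<\epsilon'\le1/4$. Put $\Omega_1=\Omega/\epsilon'$. Choose $\beta_1\in[\beta/\epsilon',2\beta/\epsilon')$ so that $n=\beta_1\Omega_1$ is a power of two. Let

$$k=\lceil\tau\Omega_1\rceil,\qquad s=\lceil\phi\beta_1\rceil.$$

Both numbers being rounded are at least one. Hence $k,s\le n$ and $A\le ks/n\le4A$.

Use the indices $-n/2,\dots,n/2-1$, and let $U_{lj}=n^{-1/2}e^{-2\pi ilj/n}$. Let $I_j$ be the interval of length $1/\Omega_1$ centered at $j/\Omega_1$. Define an isometry $E$ and a vector $x$ by

$$Ew=\sqrt{\Omega_1}\sum_jw_j\mathbf 1_{I_j},\qquad x=E^*\big(f\,\mathbf 1_{[-\beta/2,\beta/2]}\big).$$

Then $\|x\|\le\|f\|$. Every linear measurement of $x$ is obtained by multiplying $f$ by a step function and integrating over $[-\beta/2,\beta/2]$.

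**Lemma V.1.** *For every $f\in L_2(\mathbb R)$,*

$$\|f-Ex\|\le\eta(f)+\epsilon'\|f\|,\qquad \sigma(x)\le5\eta(f)+7\epsilon'\|f\|.$$

The proof is in Appendix B.

*Proof of Theorem II.1.* Take $\epsilon'=\epsilon/170$. Apply Theorem IV.1 to $x$ with accuracy $\epsilon'$, and put $\tilde f=E\tilde x$. Lemma V.1 gives

$$\mathbb E\|f-\tilde f\|\le121\eta(f)+170\epsilon'\|f\|+2\nu.$$

The sample count follows from $\alpha\le4A$, $n=O(\beta\Omega/\epsilon^2)$ and $n/\max(k,s)=O(R/\epsilon)$. Here $\alpha\log(en/\max(k,s))\le n$, so with the fast Fourier transform each round costs $O(n\log n)$. ∎

### B. Recovery Without Listing the Pulses

We use the following consequence of the ExpanderSketch theorem of Larsen, Nelson, Nguyen and Thorup [9]. For each $M\ge1$ there is a random real linear sketch with $O(M\log n)$ rows, and a decoder taking $M\,\mathrm{polylog}\,n$ operations. For any fixed $\xi\in\mathbb R^n\setminus\{0\}$, with probability at least $0.99$, the decoder lists $O(M)$ indices that include every $l$ with $|\xi_l|\ge\|\xi\|/\sqrt M$.

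*Proof of Theorem II.2.* Keep $\epsilon'=\epsilon/170$. Take a single block from Section IV-A with $\delta=\epsilon/30000$, and let $x^{\rm old}=0$, so that $b=Ux$. Add the sketch just described, applied to $\xi=(b_l/u_l)$. Its matrix is real, so it sketches the real and imaginary parts of $\xi$ separately.

If $r=0$, the decoder returns zero. This settles the case $x=0$, so assume $x\ne0$. By (11), Proposition III.2 and Markov's inequality, the following all hold with probability at least $1-3\delta-0.22>2/3$:

- $\mathcal G$ occurs and both lists are correct;
- $\|x\|\le r\le20\|x\|$;
- $Y\le\Delta$, where $\Delta=220\delta r$.

If $z_l\ne0$, then $|\tilde\xi_l|>\theta$. By (12) and (13), it follows that

$$|\xi_l|\ge\theta/2\ge6\|\xi\|/\sqrt M.$$

So $z$ has at most $M$ nonzero entries, and all their indices are listed. The decoder computes $z_l$ only for the listed indices. It then defines

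$$\tilde x=\operatorname{soft}_{\Delta/\sqrt k}(U^*z),\qquad \tilde f=E\tilde x.$$

Write $U^*z=H_kx+e_1+e_2$ with $e_1=U^*(z-\operatorname{soft}_\lambda b)$. Then

$$\|e_1\|_{(k)}\le\Delta,\qquad \|e_2\|\le\sigma(x)+\delta r.$$

At most $k$ entries of $e_1$ exceed $\Delta/\sqrt k$ in modulus. Hence $\operatorname{soft}_{\Delta/\sqrt k}(H_kx+e_1)-H_kx$ has norm at most $2\Delta$ on the support of $H_kx$, and at most $\Delta$ off it. Since soft thresholding is 1-Lipschitz,

$$\|\tilde x-x\|\le2\sigma(x)+661\delta r\le2\sigma(x)+\tfrac12\epsilon\|x\|.$$

Lemma V.1 gives the stated error. The sample and operation counts follow from $M=O(\epsilon^{-7}A\log n)$ and $J=O(\log(n/\epsilon))$. ∎

## VI. Lower Bounds

### A. Random Samplers

The next lemma is the channel capacity argument of Price and Woodruff [10], in the form we need.

**Lemma VI.1.** *Let $x_1,\dots,x_{\mathcal N}$ be unit vectors at mutual distance at least one in a complex Hilbert space of dimension $d$. Let $X=Vx_\iota$, where $\iota$ is uniform and $V$ is an independent random unitary. Suppose $\mathbb EXX^*=I/d$. Let $G$ be an independent complex Gaussian vector with covariance $I/d$.*

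*If a random sampler takes $m$ samples of $X+aG$ and yields an estimate with $\mathbb E\|X-\tilde X\|\le1/4$, then*

$$m\log(1+a^{-2})\ge\tfrac12\log\mathcal N-\log2.$$

*Proof.* Condition on the sampler, and replace its functionals by an orthonormal basis of their span. Each sample then has signal power $1/d$ and independent Gaussian noise of power $a^2/d$. So the samples carry at most $m\log(1+a^{-2})$ nats about $(\iota,V)$, and hence at most that much about $\iota$ given $V$.

With probability at least $1/2$, we have $\|X-\tilde X\|<1/2$. In that case $\tilde X$ and $V$ determine $\iota$. Fano's inequality gives the claim. ∎

*Proof of Theorem II.3.* The Fourier transform exchanges the two domains, so we may assume $\beta/\tau\ge\Omega/\phi$. Put

$$a=\frac1{32C_0},\qquad w=\frac1{a\phi},\qquad K=\lfloor aA/2\rfloor,\qquad L=\lfloor\beta/\tau\rfloor.$$

Place $KL$ disjoint slots of length $w$ in the observation interval, and divide them into $K$ groups of $L$. Put a normalized half sine in each slot, and let $\mathcal H$ be the span of these functions. Every $f\in\mathcal H$ satisfies $\|f'\|=(\pi/w)\|f\|$. Taking $F=[-\phi/2,\phi/2]$ therefore gives $\eta_2(f)\le a\|f\|$.

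A codeword chooses one slot and one phase from $\{\pm1,\pm i\}$ in each group, with amplitude $K^{-1/2}$. There are $q=4L$ choices per group. Greedy selection gives a code of Hamming distance at least $K/2$ and size

$$\mathcal N\ge\frac{q^K}{2^K(q-1)^{K/2}}\ge\big(L+\tfrac14\big)^{K/2}.$$

Its words are unit vectors at mutual distance at least one. Each is supported on a set of measure $Kw\le\tau/2$. Let $V$ apply an independent uniform cyclic shift and sign in each group. Then $\mathbb EXX^*=I/(KL)$.

For $f=X+aG$ we have $\eta(f)\le a\|G\|+a\|f\|$. The assumed guarantee gives

$$\mathbb E\|X-\tilde f\|\le a+C_0a(2+a)+\tfrac18(1+a)\le\tfrac14.$$

For sufficiently large $A_0$, Lemma VI.1 yields $m\ge c'A\log(e\beta/\tau)$. Since $(\beta/\tau)^2\ge\beta\Omega/A$, the first claim follows.

For the second claim, $A\le N$ implies $w\ge W$. So each codeword is supported on at most $2Kw/W\le N$ intervals of length at most $W$. The set $F$ consists of $S$ adjacent bands. The same proof therefore applies. ∎

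### B. The Second Logarithm

Theorem IV.1 uses only the size of the entries of $U$. At that level of generality, both logarithms are necessary.

**Proposition VI.2.** *Let $k,s\ge4$ be powers of two, let $n=ks$, and let $U$ be the normalized Walsh–Hadamard matrix, so that $\alpha=1$. Suppose a random sampler satisfies $\mathbb E\|x-\tilde x\|\le C_0\sigma(x)+\|x\|/8$ for all $x$, where $C_0\ge1$. Then*

$$m\ge c(C_0)\log k\,\log s.$$

*At fixed accuracy this matches Theorem IV.1 up to a constant factor.*

*Proof.* Write $k=2^{d_1}$ and $s=2^{d_2}$. Take the normalized indicators of the graphs of all linear maps $\mathbb F_2^{d_1}\to\mathbb F_2^{d_2}$. There are $2^{d_1d_2}$ of them. Each is $k$-sparse and has an $s$-sparse transform. Two distinct graphs share at most half of their points, so the vectors are at distance at least one.

Let $V$ be a uniform translation followed by multiplication by a uniform character. This preserves both sparsities and gives $\mathbb EXX^*=I/n$. Also $\sigma(X+aG)\le2a\|G\|$. With $a=1/(32C_0)$, the expected distance from $X$ to the estimate is at most $1/4$. Apply Lemma VI.1. ∎

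### C. Fixed Samplers

The following argument adapts the trace bound of Cohen, Dahmen and DeVore [11].

*Proof of Theorem II.4.* Consider the orthonormal functions

$$e_l(t)=\tau^{-1/2}e^{2\pi ilt/\tau}\,\mathbf 1_{[-\tau/2,\tau/2]}(t),\qquad |l|\le\tau\Omega/4.$$

There are at least $\tau\Omega/4$ of them. The interval $F_l$ of length $\phi/2$ centered at $l/\tau$ lies in $[-\Omega/2,\Omega/2]$, and

$$\|\hat e_l\|_{L_2(F_l^c)}^2\le2\int_{A/4}^\infty\frac{du}{\pi^2u^2}\le\frac1A\le\frac{\epsilon^2}9.$$

Within the span of the $e_l$, let $\Pi$ project onto the orthogonal complement of the kernel of the sampler. Its trace is at most $m$. So some $l$ satisfies

$$\|\Pi e_l\|^2\le\frac{4m}{\tau\Omega}\le\frac{\epsilon^2}9.$$

The function $f=e_l-\Pi e_l$ has zero samples and norm at least $2/3$. It is supported on $[-\tau/2,\tau/2]$, and its spectrum outside $F_l$ has norm at most $2\epsilon/3\le\epsilon\|f\|$. ∎

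This does not conflict with [1], whose error bound measures the out-of-band Gabor coefficients in a mixed $\ell_{2,1}$ norm.

## VII. Related Work

### A. Pulse Streams and Simultaneous Sparsity

Sampling at the rate of innovation [17] and the pulse stream model of [18] exploit a known or shared pulse shape. Both take at least one sample per pulse.

For vectors that are exactly $k$-sparse in time and $s$-sparse in frequency, each pair of supports defines a space of dimension at most $ks/n$. Generic measurements and exhaustive search therefore determine them from about $2ks/n$ samples. That observation provides neither an efficient decoder nor control of leakage.

The closest algorithmic work is that of Oymak and Hassibi [4]. For a class of such vectors, their convex program uses $O(\max(k,s)\log\log n)$ measurements. They note that this gain is modest given how few these vectors are. At $k=s=\sqrt n$ and fixed accuracy, Theorem IV.1 uses $O(\log^2n)$ measurements. The limits in [5] do not apply to it, because its matrix is specially designed and its decoder does not minimize a combination of norms.

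Recent recovery bounds based on the ratio $\|Ux\|_1/\|Ux\|_2$ [19] use one basis. That ratio is $\sqrt s$ for a Dirac comb with $s$ lines.

### B. Origins of the Methods

Approximating a function by randomly chosen Fourier terms is Maurey's empirical method [6]. It was used for threshold representations in [13] and for covering estimates in [14].

Random rescaling followed by CountSketch comes from data stream algorithms [7], [8], [20]. Using a fresh sketch for each residual is standard in sparse recovery [15]. The count of subspaces in Proposition VI.2 also underlies the Walsh lower bound of [12].

Our contribution is to show that a nonadaptive linear sketch can produce a Maurey approximation that is accurate on every small time set, despite dependent estimation errors. Thresholding in the two domains then turns this approximation into stable recovery.

## VIII. Conclusions

For random samplers at fixed accuracy, the cost of blindly sampling multipulse, essentially multiband signals is the time-frequency area, up to logarithms. A fast decoder attains this cost. The improvement over (1) occurs when the bands are much narrower than $1/W$, and it can reduce a count of order $N^2$ to $O(\log^2N)$. The constants in our proofs are large, so these results concern orders of growth.

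One logarithmic factor remains between our upper and lower bounds for the Fourier transform. By Proposition VI.2, removing it from the upper bound would require more than the incoherence of time and frequency.

## Appendix A. Proof of Lemma III.1

Fix $d\in\mathbb C^n\setminus\{0\}$, and let $\zeta_l$ be independent uniform signs. Put $X=U^*(\zeta_ld_l)_l$ and $v=\kappa^2\|d\|^2$.

The real and imaginary parts of each $X_j$ are sign sums whose squared coefficients total at most $v$. For such a sum $\Sigma$ and an independent standard real Gaussian $g$,

$$\mathbb Ee^{\Sigma^2/(4v)}=\mathbb Ee^{g\Sigma/\sqrt{2v}}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

By the Cauchy–Schwarz inequality, $\mathbb Ee^{|X_j|^2/(8v)}\le\sqrt2$. Two applications of Jensen's inequality give

$$\exp\Big(\frac{\mathbb E\|X\|_{(k)}^2}{8kv}\Big)\le\frac1k\sum_j\mathbb Ee^{|X_j|^2/(8v)}\le\frac{en}k.$$

Hence

$$\mathbb E\|U^*(\zeta_ld_l)_l\|_{(k)}\le\sqrt{8\rho}\,\|d\|. \tag{15}$$

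To prove (3), symmetrize with an independent copy $Z'$. Then apply (15) to $d=Z-Z'$, using $\mathbb E\|Z-Z'\|^2=2\operatorname{Var}Z$.

For (4), let $w$ range over the $k$-sparse unit vectors. This set is invariant under multiplication by $i$, so

$$\max_{|d_l|\le D_l}\|U^*d\|_{(k)}=\max_w\sum_lD_l|(Uw)_l|\le2\max_w\sum_lD_l\,|\operatorname{Re}(Uw)_l|.$$

The means $\mathbb ED_l$ contribute at most $\|\mathbb ED\|$ to the last maximum. By symmetrization with an independent copy $D'$, the expected contribution of the centered variables is at most

$$\mathbb E\max_w\sum_l\zeta_l(D_l-D_l')\,|\operatorname{Re}(Uw)_l|. \tag{16}$$

We use the contraction principle [16, Thm. 4.12 and its proof]. For a bounded set $\mathcal T\subset\mathbb R^n$ and 1-Lipschitz functions $\psi_l$ with $\psi_l(0)=0$, it states that

$$\mathbb E\sup_{t\in\mathcal T}\sum_l\zeta_l\psi_l(t_l)\le\mathbb E\sup_{t\in\mathcal T}\sum_l\zeta_lt_l.$$

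Condition on $D$ and $D'$. Take $t_l=(D_l-D'_l)\operatorname{Re}(Uw)_l$ and $\psi_l(t)=\operatorname{sgn}(D_l-D_l')|t|$. This removes the absolute values in (16). By (15), the result is at most $4\sqrt{\rho\operatorname{Var}D}$, which proves (4). ∎

## Appendix B. Proof of Lemma V.1

Let $\Pi$ average over all the cells $I_j$, $j\in\mathbb Z$. Then $Ex=\Pi(f\mathbf 1_{[-\beta/2,\beta/2]})$, so $\|\Pi f-Ex\|\le\eta_1(f)$.

Let $f_\Omega$ be the part of $f$ with spectrum in $[-\Omega/2,\Omega/2]$. Then $\|f-f_\Omega\|\le\eta_2(f)$. The Poincaré inequality on each cell gives

$$\|f_\Omega-\Pi f_\Omega\|\le\frac{\|f_\Omega'\|}{\pi\Omega_1}\le\epsilon'\|f\|.$$

Since $I-\Pi$ is a contraction, we obtain the first claim:

$$\|f-Ex\|\le\Delta:=\eta(f)+\epsilon'\|f\|.$$

A set of measure at most $\tau$ captures no more energy of the step function $Ex$ than its $k$ largest cells do. Therefore

$$\sigma_k(x)\le\eta_1(f)+\Delta. \tag{17}$$

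For the spectrum, put

$$X(\omega)=\Omega_1^{-1/2}\sum_jx_je^{-2\pi i\omega j/\Omega_1}.$$

Then

$$\widehat{Ex}(\omega)=\frac{\sin(\pi\omega/\Omega_1)}{\pi\omega/\Omega_1}\,X(\omega),\qquad X(l/\beta_1)=\sqrt{\beta_1}\,(Ux)_l.$$

Let $\mathcal J$ be the union of the $n$ cells of length $1/\beta_1$ centered at the points $l/\beta_1$. Let $X_0$ equal $X(l/\beta_1)$ on the $l$th cell.

The vector $x$ is supported where $|j|/\Omega_1\le\beta$. For those $j$ and for $|\omega'|\le1/(2\beta_1)$, we have $|e^{-2\pi i\omega'j/\Omega_1}-1|\le\pi\epsilon'$. Apply the discrete Parseval identity at each offset $\omega'$ and integrate over $\omega'$. This gives

$$\|X-X_0\|_{L_2(\mathcal J)}\le\pi\epsilon'\|x\|.$$

Since $n\ge16$, we have $|\omega|/\Omega_1\le17/32$ on $\mathcal J$. Hence $|X|\le2|\widehat{Ex}|$ there. For every admissible $F$, the step function argument used for (17) now gives

$$\sigma_s(Ux)\le\|X_0\|_{L_2(\mathcal J\setminus F)}\le\pi\epsilon'\|f\|+2\big(\|\hat f\|_{L_2(F^c)}+\Delta\big).$$

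Taking the infimum over $F$ and adding (17) yields $\sigma(x)\le5\eta(f)+(3+\pi)\epsilon'\|f\|$. ∎
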